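# Infinite-Order Orthogonal Scores for the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) construct a $k^{th}$-order orthogonal score for the average treatment effect (ATE) in a fully non-linear model. Their score contains a counterfactual outcome, and their independence assumption forces the propensity score to be constant. We construct a score that is orthogonal to all orders at once and uses only factual data. Under overlap and bounded conditional second moments, it needs no independent noise, no smoothness, and no condition on the covariate distribution. It yields an exactly unbiased ATE estimator even when both nuisance functions are misspecified. The score reads a random number of observations whose mean can be arbitrarily close to one, and we prove that no bounded number suffices. We also find the sharp threshold on the moments of such a score when the nuisance errors are Hölder smooth.

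## 1. Introduction

Observational studies adjust for confounding by modelling the outcome, the treatment, or both. Regression adjustment inherits the error of the outcome model, and inverse probability weighting inherits that of the propensity score. Double/debiased machine learning (DML) combines them and leaves a bias given by the product of the two errors (Chernozhukov et al., 2018).

Higher-order orthogonality aims to remove this product as well. It has been achieved under additional structure. Mackey et al. (2018) and Jin et al. (2025) treat the partially linear model with non-Gaussian treatment noise. Bonhomme et al. (2026) reach any finite order for finite-dimensional nuisance parameters by using several copies of the data. Lipkovitz (2026) treats designs in which treatment requires several conditions, under additivity and factorization restrictions.

For the fully non-linear model, Theorem 1 of Huang et al. (2021) gives a score of any finite order. As Section 2.2 explains, that score is not observable and does not allow confounding. The higher-order influence functions of Robins et al. (2008) allow confounding, but correct only a finite-dimensional projection of the bias. Escanciano & Terschuur (2026) show that, with continuous covariates, no square-integrable pairwise correction removes a quadratic bias of this kind exactly. We show that the whole bias can be removed once the number of observations is allowed to be random.

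Section 2 describes the model and earlier work, Section 3 defines the conditions on a score, and Section 4 states the results. The proofs are in the Appendix.

### 1.1. Contributions

1. We construct an observable score that is orthogonal to every order under arbitrary observed confounding with overlap (Theorem 1).

2. We recover an exactly unbiased estimator with expected sample size $N+o(N)$. It keeps the error rate of DML, and it attains the efficiency bound for sufficiently smooth errors that vanish at any rate (Corollary 2). To our knowledge, no exactly unbiased estimator was known with continuous covariates and both nuisance functions unrestricted.

3. We determine the cost of improving on the DML bias (Theorem 3). The sample size must be unbounded. If the two nuisance errors have Hölder exponents $\alpha,\beta$ in dimension $d$, the score can have bounded moments of every order below, and of no order above,
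$$p^*=\min\left\{\frac{d}{(d-\alpha-\beta)_+},\ \ 1+\frac{2(\alpha+\beta)}{d},\ \ 2+\frac{4\min(\alpha,\beta)}{d}\right\}.\tag{1}$$
The first entry is $\infty$ when $\alpha+\beta\ge d$.

## 2. Background

### 2.1. Notational Conventions

An observation is $W=(Y,D,Z)$, with response $Y$, a treatment $D$ taking finitely many values, and covariates $Z\in[0,1)^d$. Covariates in $\mathbb R^d$ can be mapped injectively into this cube. We fix a treatment $i$ and write
$$T=\mathbf 1_{\{D=i\}},\quad \pi(Z)=\mathbb E[T\mid Z],\quad g(Z)=\mathbb E[Y\mid D=i,Z],\quad \theta=\theta^i=\mathbb E[g(Z)].$$
Under unconfoundedness, every ATE is a difference of two such quantities.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, vector or matrix. The inner product and norm of $L^2(\mu)$, where $\mu(dz)=\pi(z)\mathbb P(Z\in dz)$, are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. Constants $C$ depend only on the fixed model constants, moment orders and tuning constants.

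### 2.2. Related Works

Let $\hat g,\hat\pi$ be fits trained on separate data, which we treat as fixed. Their errors are
$$h=g-\hat g,\qquad \omega=1/\pi-1/\hat\pi.$$
DML averages $\varphi(W)=\hat g(Z)+T\{Y-\hat g(Z)\}/\hat\pi(Z)$. Conditioning on $Z$ gives
$$B:=\theta-\mathbb E[\varphi(W)]=\langle h,\omega\rangle_\mu.\tag{2}$$

Huang et al. (2021) replace $T/\hat\pi$ by a polynomial in $T-\hat\pi$, whose coefficients involve the moments of $\nu=T-\pi(Z)$. The polynomial multiplies the residual of the potential outcome $Y^i$ even when $T=0$, so their algorithm has to impute that residual. Their proof also uses $\nu\perp Z$. When $0<\pi<1$ we have $T=\mathbf 1_{\{\nu>0\}}$, so this assumption makes $T$ independent of $Z$.

Our construction borrows two tools. The first is the projection estimator of $B$, with a Neumann series for the inverse Gram matrix (Robins et al., 2008; Liu et al., 2017). The second is randomized telescoping (McLeish, 2011; Rhee & Glynn, 2015), with the half-sample differences of Blanchet & Glynn (2015). Telescoping is usually justified by a convergence rate, and no rate is available without smoothness. Our starting observation is that the projections of (2) have absolutely summable increments regardless.

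The lower bounds use sign mixtures as in Robins et al. (2009), an $L^p$ information inequality in the spirit of Barankin (1949), and moment matching (Lepski et al., 1999; Zeng et al., 2024). For the effect of a rough covariate density on a related functional, see Aronow & Lopatto (2026).

### 2.3. Model Setup

Fix a constant $M\ge3$.

**Assumption 1.** We have $\pi\ge1/M$, $|\hat g|\le M$, $|1/\hat\pi|\le M$, and $\mathbb E[Y^2\mid D=i,Z]\le M^2$.

This is all that the existence result needs. The results on higher moments also use the following condition.

**Assumption 2.** $Z$ has a density with values in $[1/M,M]$.

For $\alpha,\beta>0$ and $p>1$, let $\mathcal P(\alpha,\beta,p)$ be the set of laws satisfying both assumptions and
$$\|h\|_{C^\alpha}\le M,\qquad\|\omega\|_{C^\beta}\le M,\qquad\mathbb E[|Y|^p\mid D=i,Z]\le M^p,$$
where $C^\alpha$ is the usual Hölder space. We abbreviate
$$s=(\alpha+\beta)/d,\qquad t=\min(\alpha,\beta)/d.$$

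## 3. Moment Condition and Higher-Order Orthogonal Condition

Let $W_1,W_2,\dots$ be i.i.d. observations, and let an independent random seed be available.

**Definition 1 (Moment Condition).** A *score* is $\psi=\vartheta-U(\hat g,\hat\pi)$. Here $U$ is integrable and is computed from the fits, the seed and $W_1,\dots,W_\tau$, for a stopping time $\tau\ge1$. The score is *non-adaptive* if the seed alone determines $\tau$. It satisfies the *moment condition* if $\mathbb E[U(g,\pi)]=\theta$.

**Definition 2 (Higher-Order Orthogonal Condition).** A score is *$k^{th}$-order orthogonal* if, for all bounded functions $\dot g,\dot\pi$, the partial derivatives of orders $1,\dots,k$ of
$$(x,y)\mapsto U(g+x\dot g,\ \pi+y\dot\pi)$$
at the origin are integrable with mean zero.

When $\tau=1$ and the fits enter only through their values at $Z$, this is the conditional orthogonality used by Huang et al. (2021). Our lower bounds concern the quantitative benefit that such orthogonality is meant to deliver.

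**Definition 3 (Higher-Order Bias).** For given fits, a score has *higher-order bias* on a class $\mathcal P$ if
$$\sup\big\{|\mathbb E_P U-\theta(P)|:\ P\in\mathcal P,\ \|h\|_\infty\le\eta,\ \|\omega\|_\infty\le\epsilon\big\}=o(\eta\epsilon)\quad\text{as }\eta,\epsilon\to0.$$

This includes zero bias. It also includes a bias of order $\eta\epsilon^k$ with $k\ge2$, which is the remainder targeted by Huang et al. (2021).

## 4. Theoretical Results

Choose a degree $b\ge0$ and a number $\gamma>1$, and put $m=\lceil2\gamma/(\gamma-1)\rceil$.

**Estimating $B$ at one level.** At level $l\ge0$, let $n=2^l$. Divide $[0,1)^d$ into $K_l=2^{d\lfloor l/(\gamma d)\rfloor}$ equal dyadic cubes, so that $2^{-d}n^{1/\gamma}<K_l\le n^{1/\gamma}$. For a cube $c$, let $e_c(z)$ be the vector of monomials of degree at most $b$ in the coordinates that rescale $c$ to the unit cube. Set $e_c=0$ outside $c$.

Take $m+2$ independent batches of observations, labelled $u,v,0,\dots,m-1$, each of Poisson$(n)$ size. Let $\mathbb P_a f$ be $n^{-1}$ times the sum of $f$ over batch $a$. Define
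$$\hat u_c=\mathbb P_u[(1-T/\hat\pi)e_c],\qquad \hat v_c=\mathbb P_v[T(Y-\hat g)e_c],\qquad \hat\Sigma_{c,j}=\mathbb P_j[Te_ce_c^\top],$$
$$A_c=(\hat\Sigma_{c,0}+I/n)^{-1},\qquad \hat\Omega_c=\sum_{j=0}^{m-1}(I-A_c\hat\Sigma_{c,1})\cdots(I-A_c\hat\Sigma_{c,j})A_c,$$
where the term with $j=0$ is $A_c$. The level-$l$ estimate is
$$\hat B_l=\sum_c\hat u_c^\top\hat\Omega_c\hat v_c.\tag{3}$$

**Differences between levels.** Put $X_0=\hat B_0$. For $l\ge1$, take two independent sets of level-$(l-1)$ batches, giving $\hat B'_{l-1}$ and $\hat B''_{l-1}$. Pool the corresponding batches to compute $\hat B_l$, and put
$$X_l=\hat B_l-\tfrac12(\hat B'_{l-1}+\hat B''_{l-1}).\tag{4}$$
Computing $X_l$ takes $(m+2)2^l$ observations on average.

Given probabilities $\rho_l$ with sum at most one, the seed selects the level $L=l$ with probability $\rho_l$. If no level is selected, we set $X_L/\rho_L=0$.

**Theorem 1.** *Suppose Assumption 1 holds. Take $b=0$, or any $b$ if Assumption 2 also holds. For $0<\delta\le1$, let*
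$$\rho_l=\frac{\delta}{2(m+2)\,2^l(l+1)^2},\qquad U=\varphi(W_1)+\frac{X_L}{\rho_L},\qquad\psi=\vartheta-U,\tag{5}$$
*where $X_L$ is computed from $W_2,W_3,\dots$. This score is non-adaptive, with $\mathbb E\tau\le1+\delta$ and $\mathbb E|U|\le C$. For every pair of fits allowed by Assumption 1,*
$$\mathbb E[\psi]=\vartheta-\theta.$$
*The score satisfies the moment condition and is $k^{th}$-order orthogonal for every $k$.*

With a budget of about $N$ observations, we can compute the low levels outright and randomize only the high ones.

**Algorithm 1** (an estimate of $\theta$).

1. **Input:** fits $\hat g,\hat\pi$ and an integer $N\ge2(m+2)$. Let $l_0$ be the largest integer with $(m+2)2^{l_0}\le N/2$.
2. Compute $\bar\varphi_N=N^{-1}\sum_{j\le N}\varphi(W_j)$.
3. Compute $\hat B_{l_0}$, filling its batches from the start of the same sequence $W_1,W_2,\dots$.
4. Select $L=l$ with probability $\rho_l=2^{l_0-l}l^{-2}$ for $l>l_0$. If a level is selected, compute $X_L$ from new observations.
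5. **Return:** $\hat\theta_N=\bar\varphi_N+\hat B_{l_0}+X_L/\rho_L$.

**Corollary 2.** *Under the conditions of Theorem 1, Algorithm 1 has the following properties.*

*(a) It is exactly unbiased: $\mathbb E\hat\theta_N=\theta$. It reads $N+O(N/\log N)$ observations on average, and exactly $N$ with probability tending to one.*

*(b) If $\gamma\ge2$, or if Assumption 2 holds, then*
$$\mathbb E|\hat\theta_N-\theta|\le2\|h\|_\mu\|\omega\|_\mu+CN^{-1/2}.$$

*(c) Let $s>1/2$, $b=\lceil\max(\alpha,\beta)\rceil$ and $1<\gamma<2s$. Fix $P$ and let the fits vary with $N$ so that $P\in\mathcal P(\alpha,\beta,2)$ and $\|h\|_\mu+\|\omega\|_\mu\to0$ at any rate. Then*
$$N\,\mathbb E(\hat\theta_N-\theta)^2\to V,\qquad\sqrt N(\hat\theta_N-\theta)\Rightarrow\mathcal N(0,V),$$
*where $V$ is the variance of $\varphi$ at the true nuisance functions, which is the efficiency bound (Hahn, 1998).*

The product rate in (b) is the best possible without structure on the nuisance functions (Jin & Syrgkanis, 2024). Thus the product of the errors is unavoidable in the estimation error, although it can be removed entirely from the bias. The cost of removing it appears in the tails of the score.

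**Theorem 3.** *Let $\mathcal P=\mathcal P(\alpha,\beta,p)$, and let $p^*$ be given by (1).*

*(a) If $p<p^*$, the score (5) with $b=\lceil\max(\alpha,\beta)\rceil$ and $\gamma$ slightly larger than $\max(1,p/2)$ satisfies $\sup_{\mathcal P}\mathbb E|U|^p<\infty$.*

*Conversely, take $\hat g\equiv0$ and $\hat\pi\equiv1/2$. Consider any score with higher-order bias on $\mathcal P$ and $\sup_{\mathcal P}\mathbb E\tau<\infty$.*

*(b) Its sample size $\tau$ is not bounded by any constant.*

*(c) If $p>p^*$, then $\sup_{\mathcal P}\mathbb E|U|^p=\infty$.*

*(d) The same holds for $p=p^*$, provided $p^*\ge2$ and the score is non-adaptive.*

In particular, a non-adaptive score with higher-order bias, bounded variance and finite mean sample size exists if and only if $\alpha+\beta>d/2$. This is the familiar threshold of Robins et al. (2008, 2009). Since the score in (a) has no bias at all, accepting a remainder of order $\eta\epsilon^k$ does not raise $p^*$.

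Letting $\alpha,\beta\to0$ in (c) shows that the uniform first moment in Theorem 1 cannot be replaced by any higher moment, even for bounded outcomes. Each entry of (1) can be the smallest: $(d,\alpha,\beta)=(8,1,1)$, $(1,1,1)$ and $(1,1,2)$ give $p^*=4/3$, $5$ and $6$.

## 5. Conclusion

In the fully non-linear model, a random sample size permits an observable score that is orthogonal to every order, and hence an exactly unbiased ATE estimator. The exponent (1) measures the cost. The method needs occasional access to additional observations, which Theorem 3(b) shows to be unavoidable. We leave open the boundary $p=p^*$ when $p^*<2$ or the sample size is adaptive.

# Appendix

## 6. Proofs of the Upper Bounds

Write $\mathbb G_af=\mathbb P_af-\mathbb Ef$. We use two standard inequalities for $q\ge2$. The Poisson form of Rosenthal's inequality gives, for $n\ge1$,
$$\|\mathbb G_af\|_q\le\frac Cn\Big\{(n\mathbb Ef^2)^{1/2}+(n\mathbb E|f|^q)^{1/q}\Big\}\le\frac{C\|f\|_q}{\sqrt n}.\tag{6}$$
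For independent centered variables, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_c\xi_c\Big\|_q\le C\Big(\sum_c\|\xi_c\|_q^2\Big)^{1/2}.\tag{7}$$

### 6.1. The Projected Bias

Let $h_l,\omega_l$ be the $L^2(\mu)$ projections of $h,\omega$ onto the piecewise polynomials of level $l$. Put $B_l=\langle h_l,\omega_l\rangle_\mu$. These spaces are nested. Their union is dense in $L^2(\mu)$, because the dyadic cubes generate the Borel sets. Hence $B_l\to B$, and orthogonality gives
$$B_l-B_{l-1}=\langle h_l-h_{l-1},\ \omega_l-\omega_{l-1}\rangle_\mu.\tag{8}$$
The Cauchy–Schwarz and Bessel inequalities now imply
$$\sum_{l\ge1}|B_l-B_{l-1}|\le\|h\|_\mu\|\omega\|_\mu.\tag{9}$$

Let $w_c=\mathbb P(Z\in c)$, and discard cubes with $w_c=0$. The means of $\hat u_c,\hat v_c,\hat\Sigma_{c,j}$ are
$$u_c=\int\omega e_c\,d\mu,\qquad v_c=\int he_c\,d\mu,\qquad\Sigma_c=\int e_ce_c^\top d\mu.$$
Under the conditions of Theorem 1,
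$$|u_c|+|v_c|\le Cw_c,\qquad\Sigma_c\succeq(w_c/C)I.\tag{10}$$
For $b=0$, the second bound is overlap. For general $b$, it follows from Assumption 2 by comparison with the Lebesgue Gram matrix of the monomials.

On $c$ we have $h_l=e_c^\top\Sigma_c^{-1}v_c$ and $\omega_l=e_c^\top\Sigma_c^{-1}u_c$, so $B_l=\sum_cu_c^\top\Sigma_c^{-1}v_c$. By (10), the projection is bounded in the supremum norm, uniformly over cubes and levels. In particular, $|h_l|+|\omega_l|\le C$.

### 6.2. Linearization

For functions $f,f'$ of $Z$, define
$$\Lambda(f,f')=\mathbb G_u[(1-T/\hat\pi)f]+\mathbb G_v[T(Y-\hat g)f']-\mathbb G_1[Tff'].$$
Put $r_l=\sqrt{K_l}/2^l$ if Assumption 2 holds, and $r_l=K_l/2^l$ otherwise.

**Lemma 4.** *Suppose the conditions of Theorem 1 hold and $\mathbb E[|Y|^p\mid D=i,Z]\le M^p$ for some $p\ge2$. Then*
$$\|\hat B_l-B_l-\Lambda(h_l,\omega_l)\|_p\le Cr_l.$$

**Proof.** The difference equals $\sum_cR_c$. Dropping the index $c$ on the right,
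$$R_c=\hat u^\top\hat\Omega\hat v-u^\top\Sigma^{-1}v-(\hat u-u)^\top\Sigma^{-1}v-u^\top\Sigma^{-1}(\hat v-v)+u^\top\Sigma^{-1}(\hat\Sigma_1-\Sigma)\Sigma^{-1}v.$$
The $R_c$ are independent because the batch sizes are Poisson. Let $\lambda=nw$. We show that
$$\|R_c\|_p\le C/n,\qquad|\mathbb ER_c|\le Cw(1+\lambda)^{-m/2}.\tag{11}$$

*Preliminary bounds.* By the first inequality in (6), for each fixed $q\ge2$,
$$\|\hat u-u\|_q+\|\hat v-v\|_p+\|\hat\Sigma_j-\Sigma\|_q\le C\sqrt{1+\lambda}/n.$$
The operator norm of $A$ is always at most $n$. If $\lambda\ge1$, then (10) and Markov's inequality with exponent $2q$ show that it is at most $C/w$ outside an event of probability $C\lambda^{-q}$. Therefore $\|A\|_q\le Cn/(1+\lambda)$ for all $\lambda$.

Put $E_j=I-A\hat\Sigma_j$ and $E=I-A\Sigma$. We have $E_j=A(\hat\Sigma_0+I/n-\hat\Sigma_j)$, and likewise for $E$. Hölder's inequality gives
$$\|E_j\|_q+\|E\|_q\le C(1+\lambda)^{-1/2}.$$

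*The mean.* Independence of the batches gives
$$\mathbb E[\hat\Omega\mid A]=\sum_{j<m}E^jA=(I-E^m)\Sigma^{-1}.$$
Thus $\mathbb ER_c=-u^\top\mathbb E[E^m]\Sigma^{-1}v$, which proves the second bound in (11).

*The norm when $\lambda<1$.* Here $\|\hat u\|_p+\|\hat v\|_p\le C/n$ and $\|\hat\Omega\|_p\le Cn$, and these three factors are independent. The vectors $\Sigma^{-1}u$ and $\Sigma^{-1}v$ are bounded, and $w\le1/n$. Hence each of the five terms of $R_c$ has $L^p$ norm at most $C/n$.

*The norm when $\lambda\ge1$.* The first two terms of $\hat\Omega$ sum to
$$A+E_1A=(I-E^2)\Sigma^{-1}-A(\hat\Sigma_1-\Sigma)A.$$
Every later term contains at least two factors $E_j$, and $A-\Sigma^{-1}=-E\Sigma^{-1}$. Consequently $\hat\Omega=\Sigma^{-1}+\Omega_1+\Omega_2$, where
$$\Omega_1=-\Sigma^{-1}(\hat\Sigma_1-\Sigma)\Sigma^{-1},\qquad\|\Omega_1\|_p\le\frac{C}{w\sqrt\lambda},\qquad\|\Omega_2\|_p\le\frac C{w\lambda}.$$
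Also $\hat u-u$ and $\hat v-v$ have $L^p$ norm at most $Cw/\sqrt\lambda$. Expand $\hat u^\top\hat\Omega\hat v$. Each term that remains in $R_c$ contains $\Omega_2$ or at least two of $\hat u-u$, $\Omega_1$ and $\hat v-v$. By independence, its norm is at most $Cw/\lambda=C/n$. This proves (11).

*Summation.* By (7) and (11),
$$\Big\|\sum_cR_c\Big\|_p\le\frac{C\sqrt{K_l}}n+C\sum_cw_c(1+nw_c)^{-m/2}.$$
The last sum is at most $K_l/n$, since $m\ge2$. Under Assumption 2 it is at most $(MK_l/n)^{m/2}\le C/n$, by the choice of $m$. ∎

On a pooled batch, $\mathbb G_a$ is the average of its values on the two halves. The linear part of (4) is therefore $\Lambda(h_l,\omega_l)-\Lambda(h_{l-1},\omega_{l-1})$, with both terms evaluated on the pooled batches. Lemma 4 and (6) give, for $l\ge1$,
$$\|X_l\|_p\le|B_l-B_{l-1}|+C2^{-l/2}\big(\|h_l-h_{l-1}\|_\infty+\|\omega_l-\omega_{l-1}\|_\infty\big)+Cr_l.\tag{12}$$

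### 6.3. Proof of Theorem 1

The level and the batch sizes are part of the seed, so the score is non-adaptive. Moreover,
$$\mathbb E\tau=1+\sum_l\rho_l(m+2)2^l\le1+\delta.$$
Apply (12) with $p=2$. By (9), the boundedness of the projections and the geometric decay of $r_l$,
$$\mathbb E|X_L/\rho_L|=\sum_{l\ge0}\mathbb E|X_l|\le C.$$
We may therefore sum expectations term by term. They telescope, and Lemma 4 yields
$$\mathbb E[X_L/\rho_L]=\lim_{l\to\infty}\mathbb E\hat B_l=\lim_{l\to\infty}B_l=B.$$
Together with (2), this gives $\mathbb EU=\theta$.

For fixed data and seed, $U$ uses finitely many values of the fits. It is affine in $\hat g$ and, separately, in $1/\hat\pi$, because $\hat\Omega_c$ involves neither fit. After enlarging $M$, the argument above applies with any bounded functions in place of $\hat g$ and $1/\hat\pi$.

All derivatives of $y\mapsto1/(\pi+y\dot\pi)$ at zero are bounded functions. Hence each derivative in Definition 2 is zero, or a first or mixed second difference of $U$ at bounded arguments. Every term of such a difference is integrable with mean $\theta$, so the difference has mean zero. ∎

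### 6.4. Proof of Theorem 3(a)

The projection reproduces polynomials on each cube and is bounded in the supremum norm. Taylor approximation therefore gives
$$\|h-h_l\|_\infty\le CK_l^{-\alpha/d},\qquad\|\omega-\omega_l\|_\infty\le CK_l^{-\beta/d}.$$
By (8) and (12),
$$\|X_l\|_{\max(p,2)}\le C2^{-l\chi},\qquad\chi=\min\Big\{\frac s\gamma,\ \frac12+\frac t\gamma,\ 1-\frac1{2\gamma}\Big\}.\tag{13}$$
It follows that
$$\mathbb E|X_L/\rho_L|^p=\sum_l\rho_l^{1-p}\,\mathbb E|X_l|^p\le C\sum_l(l+1)^{2p-2}\,2^{l(p-1-p\chi)}.$$
This is finite if $\chi>1-1/p$.

If $p<2$, then $p<p^*$ implies $1-1/p<\min(s,1/2)$, so any $\gamma$ close enough to one works.

If $p\ge2$, evaluate $\chi$ at $\gamma=p/2$. Its first two entries exceed $1-1/p$, because $p<1+2s$ and $p<2+4t$. Its third entry equals $1-1/p$ and increases with $\gamma$. A slightly larger $\gamma$ therefore works.

Since $\|\varphi\|_p\le C$, the claim follows. ∎

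### 6.5. Proof of Corollary 2

(a) Telescoping gives $\mathbb E\hat B_{l_0}+\sum_{l>l_0}\mathbb EX_l=B$, which proves unbiasedness. Step 3 reads a Poisson number of observations with mean at most $N/2$. Its probability of exceeding $N$ and its expected excess are exponentially small. Step 4 selects a level with probability $O(\log^{-2}N)$. Its expected cost is $(m+2)2^{l_0}\sum_{l>l_0}l^{-2}=O(N/\log N)$.

(b) In either case $r_l\le2^{-l/2}$. We have $\mathbb E|\bar\varphi_N-\mathbb E\varphi|\le CN^{-1/2}$. By (9), Lemma 4 and (12), each of
$$\mathbb E|\hat B_{l_0}-B|\qquad\text{and}\qquad\mathbb E|X_L/\rho_L|=\sum_{l>l_0}\mathbb E|X_l|$$
is at most $\|h\|_\mu\|\omega\|_\mu+CN^{-1/2}$. Adding the three bounds proves the claim.

(c) Let $\varphi_*$ be $\varphi$ at the true nuisance functions. Assumption 1 gives
$$\|\varphi-\varphi_*\|_2\le C(\|h\|_\mu+\|\omega\|_\mu)\to0.$$
Projections contract $L^2(\mu)$, so Lemma 4 and (6) give
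$$\|\hat B_{l_0}-B_{l_0}\|_2\le CN^{-1/2}(\|h\|_\mu+\|\omega\|_\mu)+CN^{1/(2\gamma)-1}=o(N^{-1/2}).$$
Since $1<\gamma<2s$, the exponent in (13) satisfies $\chi>1/2$. Hence
$$\mathbb E(X_L/\rho_L)^2\le C2^{-l_0}\sum_{l>l_0}l^22^{l(1-2\chi)}=o(1/N).$$
Thus $\hat\theta_N-N^{-1}\sum_{j\le N}\varphi_*(W_j)$ has variance $o(1/N)$. It has mean zero by (a). Both conclusions follow from the corresponding facts for the average of $\varphi_*$. ∎

## 7. Proofs of the Lower Bounds

### 7.1. A Family of Laws

Let $\phi\not\equiv0$ be smooth and compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Divide the unit cube into $K$ equal dyadic cubes, and let $\phi_c$ be the copy of $\phi$ rescaled to the cube $c$. For a small constant $c_0\le1/4$, put
$$\eta=c_0K^{-\alpha/d},\qquad\epsilon=c_0K^{-\beta/d}.$$

Under a reference law $P_*$, let $Z$ be uniform, $T$ be Bernoulli$(1/2)$, and $Y$ be a fair sign, all independent. When $T=0$, let $D$ equal one fixed other treatment. Given signs $\sigma_c,\sigma'_c$ and numbers $|\zeta_c|\le1/2$, define a law by
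$$\frac{dP}{dP_*}=1+\phi_c(Z)\big\{\zeta_c+\epsilon\sigma_c(1-T)+\eta\sigma'_cTY\big\},\qquad Z\in c.\tag{14}$$
Every cube has probability $1/K$. On $c$, the covariate density is $1+\zeta_c\phi_c+\epsilon\sigma_c\phi_c/2$, and
$$h=\frac{\eta\sigma'_c\phi_c}{1+\zeta_c\phi_c},\qquad\omega=\frac{\epsilon\sigma_c\phi_c}{1+\zeta_c\phi_c}.$$
For small $c_0$, all these laws belong to $\mathcal P$, with $\|h\|_\infty\le2\eta$ and $\|\omega\|_\infty\le2\epsilon$. Since $\int\phi=0$,
$$\theta=\frac{\eta\epsilon}{2K}\sum_c\sigma_c\sigma'_cH(\zeta_c),\qquad H(\zeta)=\int\frac{\phi^2}{1+\zeta\phi}.\tag{15}$$

Each argument below uses two priors, independent across cubes, whose means of $\theta$ differ by a fixed positive multiple of $\eta\epsilon$. Higher-order bias forces the two means of $U$ to differ by the same amount, up to $o(\eta\epsilon)$. We reach a contradiction by showing that they differ by $o(\eta\epsilon)=o(K^{-s})$ as $K\to\infty$.

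For (c) and (d), suppose that $\sup_{\mathcal P}\mathbb E|U|^p<\infty$. Constants may now depend on the score, but not on $K$. Under every mixture,
$$\|U\|_p\le C,\qquad\mathbb P(\tau\ge n)\le C/n.\tag{16}$$

### 7.2. Proof of Theorem 3(b), and of (c) when $1-1/p>s$

Let $\mathsf L_k$ be the Legendre polynomial of even degree $k$, so $|\mathsf L_k|\le1$ on $[-1,1]$. Under the first prior, $\sigma_c,\sigma'_c,\zeta_c$ are independent and uniform. The second prior has density $1+\sigma_c\sigma'_c\mathsf L_k(2\zeta_c)$ relative to the first, in each cube.

By (15), the means of $\theta$ differ by
$$\frac{\eta\epsilon}2\int_{-1/2}^{1/2}\mathsf L_k(2\zeta)H(\zeta)\,d\zeta.$$
This integral is positive by Rodrigues' formula and $k$ integrations by parts, because
$$H^{(k)}(\zeta)=k!\int\frac{\phi^{k+2}}{(1+\zeta\phi)^{k+1}}>0.$$

If a cube contains fewer than $k$ observations, its likelihood is a polynomial of degree less than $k$ in $\zeta_c$. It is therefore orthogonal to $\mathsf L_k(2\zeta_c)$. So the two mixture densities of $W_1,\dots,W_n$ agree whenever every cube contains fewer than $k$ observations.

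If $\tau\le n$ for a constant $n$, take $k>n$. The two means of $U$ then coincide. They exist because $P_*\in\mathcal P$ and the densities (14) are bounded. This proves (b).

Now suppose $1-1/p>s$, which says that $p$ exceeds the first entry of (1). Choose $\kappa<1$ with $\kappa(1-1/p)>s$, and put $n=\lceil K^\kappa\rceil$. Some cube contains at least $k$ of the first $n$ observations with probability at most $K(n/K)^k$. For a sufficiently large fixed $k$, this is $O(1/n)$.

The two means of $U$ can differ only through that event or through $\{\tau>n\}$. By (16) and Hölder's inequality, they differ by at most $Cn^{-(1-1/p)}=o(K^{-s})$. ∎

### 7.3. An Information Bound

For the remaining cases, set $\zeta_c=0$. For $x\in[0,1/2]$, give $(\sigma_c,\sigma'_c)$ the probability $(1+x\sigma_c\sigma'_c)/4$, and write $\mathbb E_x$ for the resulting mixture. By (15), the prior mean of $\theta$ is $x\eta\epsilon H(0)/2$. We compare $x=0$ with $x=1/2$.

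Let $S_n$ be the derivative in $x$ of the log mixture density of $W_1,\dots,W_n$.

**Lemma 5.** *For every even $q\ge2$, uniformly in $x$ and with norms taken under $\mathbb E_x$,*
$$\|S_n\|_q\le C\eta\epsilon\Big\{\frac n{\sqrt K}+\Big(\frac n{\sqrt K}\Big)^{2/q}\Big\},\qquad\|S_n\|_q\le C\min(\eta,\epsilon)\sqrt n.\tag{17}$$

**Proof.** Since $T(1-T)=0$, the density (14) factorizes as
$$\{1+\epsilon\sigma_c\phi_c(1-T)\}\{1+\eta\sigma'_c\phi_cTY\}.$$
Summing over the signs shows that the mixture density is a factor free of $x$ times $\prod_c(1+xy_cy'_c)$, where
$$y_c=\tanh\sum_{j\le n}\operatorname{artanh}\{\epsilon\phi_c(Z_j)(1-T_j)\},\qquad y'_c=\tanh\sum_{j\le n}\operatorname{artanh}\{\eta\phi_c(Z_j)T_jY_j\}.$$
Hence $S_n=\sum_cy_cy'_c/(1+xy_cy'_c)$.

Condition on the cube label of each observation, and let $N_c$ be the number in cube $c$. The labels are i.i.d. uniform, whatever the signs. The summands of $S_n$ are then independent. They are centered, since each is the derivative of a log conditional density. Each is bounded by $2|y_cy'_c|$. It vanishes when $N_c\le1$, because a nonzero product requires both a treated and an untreated observation.

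Given the signs as well, the $N_c$ terms inside $y_c$ are i.i.d. and bounded by $2\epsilon$. Their mean is $O(\epsilon^2)$, since $\int\phi=0$. By (7), their sum has $L^{2q}$ norm at most $C(\epsilon\sqrt{N_c}+\epsilon^2N_c)$. The same argument applies to $y'_c$ with $\eta$, using the symmetry of $Y$ under $P_*$. Since $|\tanh z|\le\min(1,|z|)$, we obtain, conditionally on the labels,
$$\|y_cy'_c\|_q\le C\min(1,\epsilon\sqrt{N_c})\min(1,\eta\sqrt{N_c})\,\mathbf 1_{\{N_c\ge2\}}.$$
Now (7) and $\sum_cN_c=n$ give the second bound in (17). They also give $\|S_n\|_q\le C\eta\epsilon\|Q^{1/2}\|_q$, where $Q=\sum_cN_c(N_c-1)$ counts ordered pairs of observations in the same cube.

Expand $Q^{q/2}$ and group its terms by the graph that their pairs form. A connected component with $j\ge2$ vertices contributes a factor of at most $n^jK^{1-j}\le(n^2/K)^{j-1}$ to the expectation. The sum of $j-1$ over components lies between $1$ and $q/2$. Therefore
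$$\mathbb EQ^{q/2}\le C\{(n^2/K)^{q/2}+n^2/K\},$$
which proves the first bound. ∎

### 7.4. Proof of Theorem 3(c) when $p>1+2s$ or $p>2+4t$

Round $\tau$ up to a power of two. This preserves (16). Let $p'=p/(p-1)$. For a set $\mathcal N$ of sample sizes, put
$$\Delta(\mathcal N)=\big|\mathbb E_{1/2}[U;\tau\in\mathcal N]-\mathbb E_0[U;\tau\in\mathcal N]\big|.$$
The variable $U\mathbf 1_{\{\tau=n\}}$ depends only on the seed and the first $n$ observations. Its mean is a polynomial in $x$ with derivative $\mathbb E_x[US_n;\tau=n]$. Integrating in $x$, summing over $n\in\mathcal N$ and applying Hölder's inequality gives
$$\Delta(\mathcal N)\le C\sup_x\|S_\tau\mathbf 1_{\{\tau\in\mathcal N\}}\|_{p'}.\tag{18}$$
Hölder's inequality also gives directly
$$\Delta(\mathcal N)\le C\sup_x\mathbb P_x(\tau\in\mathcal N)^{1/p'}.\tag{19}$$
For even $q>p'$, (16) implies
$$\|S_n\mathbf 1_{\{\tau=n\}}\|_{p'}\le Cn^{1/p+1/q-1}\|S_n\|_q.\tag{20}$$

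Split the sample sizes at $n_*=K^\kappa$. We first choose $\kappa<p/2$ close to $p/2$, and then choose $q$ large.

*Small sample sizes.* Sum (20) over the powers of two up to $n_*$, using the first bound in (17). Then (18) gives
$$\Delta([1,n_*])\le C\eta\epsilon\big\{K^{\kappa(1/p+1/q)-1/2}+K^{-1/q}\big\}=o(\eta\epsilon).$$

*Large sample sizes, when $p>1+2s$.* We can arrange $\kappa/p'>s$, since $p/(2p')=(p-1)/2$. Then (16) and (19) give
$$\Delta((n_*,\infty))\le CK^{-\kappa/p'}=o(K^{-s}).$$

*Large sample sizes, when $p>2+4t$.* We can arrange $\kappa(1/2-1/p-1/q)>t$, since $(p/2)(1/2-1/p)=(p-2)/4$. By (18), (20) and the second bound in (17),
$$\Delta((n_*,\infty))\le C\min(\eta,\epsilon)K^{-\kappa(1/2-1/p-1/q)}=o(\eta\epsilon).$$
The last step uses $\max(\eta,\epsilon)=c_0K^{-t}$.

In both cases the means of $U$ differ by $o(\eta\epsilon)$. Together with Section 7.2, this proves (c). ∎

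### 7.5. Proof of Theorem 3(d)

If $p=p^*\ge2$, then $s\ge1/2$, and $p$ equals $1+2s$ or $2+4t$. Now $\tau$ is independent of the data, and its law does not depend on $K$. Put $n_*=K^{p/2}$. Since $p'\le2$, we may condition on $\tau$ in (18) and apply (17) with $q=2$.

Using $n_*^{p'-1}=K^{p'/2}$, we obtain
$$\Delta([1,n_*])\le C\eta\epsilon\Big(\mathbb E\big[\tau(\tau/n_*)^{p'-1};\ \tau\le n_*\big]\Big)^{1/p'}=o(\eta\epsilon)$$
by dominated convergence.

Let $\iota=\mathbb E[\tau;\tau>n_*]$, which tends to zero. If $p=1+2s$, then (19) gives
$$\Delta((n_*,\infty))\le C(\iota/n_*)^{1/p'}=C\iota^{1/p'}K^{-s}.$$
If $p=2+4t$, then (18) and the second bound in (17) give
$$\Delta((n_*,\infty))\le C\min(\eta,\epsilon)\big(n_*^{p'/2-1}\iota\big)^{1/p'}=C\iota^{1/p'}\min(\eta,\epsilon)K^{-t}.$$
Both bounds are $o(\eta\epsilon)$, which gives the required contradiction. ∎
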